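# THE WORST-CASE COST OF INEXACT LANCZOS STEPS IN THE MINIMAL RESIDUAL METHOD FOR SEVERELY ILL-POSED OPTIMALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Nielsen and Mardal proved that their preconditioned minimal residual method solves the optimality system of a Tikhonov regularized inverse problem in $O((\ln\alpha)^2)$ iterations. Their theorem assumes exact arithmetic, a coercive state equation, and that the eigenvalues of $T^*T$, where $T$ is the observation operator, are $O(e^{-bi})$. We ask how much precision this bound requires.

Suppose that the Lanczos recurrence holds up to errors of size $\eta\le\alpha^\theta$, with $\theta>1$ fixed, and that the iterate is formed exactly from its output. Put $\ell=\ln(1/\alpha)$ and $d=\ln(1/\eta)$. For small $\alpha$ and a fixed tolerance of at most $1/2$, we prove that the worst-case number of iterations is, up to constant factors,
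$$\min\{d,\ell^2\}\,\exp\Big(\frac{2}{\sqrt b}\big(\sqrt d-\sqrt{d-\ell}\big)\Big).$$
The bound $O(\ell^2)$ thus survives if and only if the number of correct digits is at least of order $\ell^2$. For $\eta=\alpha^\theta$ the count grows faster than every power of $\ell$, but more slowly than every power of $1/\alpha$. The lower bound is attained for a diagonal model problem by one error in the first step. Its proof uses an explicit solution of the Lanczos recurrence after such an error.

*Key words and phrases.* Optimality systems, Tikhonov regularization, minimal residual method, isolated eigenvalues, Lanczos recurrence, rounding errors.

## 1. INTRODUCTION

Let $H_1$, $H_2$ and $H_3$ be real Hilbert spaces of parameters, states and observations. We consider the problem

$$\min_{v\in H_1}\Big\{\frac12\|Tu-y_{\rm obs}\|_{H_3}^2+\frac\alpha2\|v-v_{\rm prior}\|_{H_1}^2\Big\}\tag{1}$$

subject to

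$$Au=-Bv+f,\tag{2}$$

where $A:H_2\to H_2'$, $B:H_1\to H_2'$ and $T:H_2\to H_3$ are linear and $\alpha>0$ is small.

Nielsen and Mardal [9] introduced a block diagonal preconditioner for the optimality system of (1)–(2). The preconditioned condition number can be of order $1/\alpha$. If the eigenvalues of $T^*T$ decay exponentially, however, only $O(\ln(1/\alpha))$ eigenvalues of the preconditioned system are small. Following Axelsson and Lindskog [2], they placed a root of the residual polynomial at each of these, and concluded that the minimal residual method (MINRES) needs $O((\ln\alpha)^2)$ iterations. A related analysis is given in [10].

The argument uses the exact positions of the small eigenvalues, and their number grows as $\alpha\to0$. It is therefore natural to ask what remains of the bound when the iteration is carried out with limited accuracy.

Much is known about rounding errors in the Lanczos recurrence, on which MINRES is built. Paige [12, 13] analyzed the loss of orthogonality. Greenbaum [4] showed that a perturbed run behaves like an exact run for a larger matrix, whose eigenvalues lie in short intervals around the original ones; see also [5]. Notay [11] studied the effect on conjugate gradient bounds for isolated eigenvalues, and Gergelits and Strakoš [3] explained why such bounds can fail in finite precision.

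The closest quantitative result that we know is due to Musco, Musco and Sidford [8]. They constructed spectra with condition number $\kappa$ and $O(\ln\kappa\,\ln(1/\eta))$ points for which polynomial approximation on intervals of radius $\eta$ requires a degree that is a fixed power of $\kappa$. This is a statement about polynomials rather than about runs of the algorithm, and those spectra have far more small eigenvalues than the ones in [9]. Recent discussions of the precision needed by Krylov methods can be found in [1, Section 2.6] and [16].

We determine the worst-case iteration count for the class of [9], up to constant factors, as a function of both $\alpha$ and the error level $\eta\le\alpha^\theta$, $\theta>1$. It is the quantity displayed in the abstract. For $\eta=\alpha^\theta$ it is of order

$$\ln(1/\alpha)\,\exp\Big(2\big(\sqrt\theta-\sqrt{\theta-1}\big)\sqrt{\ln(1/\alpha)/b}\Big).\tag{3}$$

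The mechanism is as follows. Once an eigenvalue is replaced by an interval, it may need several roots. These roots enlarge the polynomial at all larger eigenvalues, which then need still more roots. To show that the algorithm really pays this price, we solve the Lanczos recurrence after a single error. Such an error can turn all the relevant simple eigenvalues into bands of absolutely continuous spectrum.

The upper bound holds for all errors allowed by the model in Section 2.3. The lower bound is a worst-case statement within that model. We do not claim that a particular rounding rule, or a particular differential equation, attains it. Mildly ill-posed problems are not treated.

Section 2 contains the assumptions and the error model, and Section 3 presents two examples. The results are proved in Section 4, with one lemma deferred to Appendix A.

## 2. ASSUMPTIONS, OPTIMALITY SYSTEM AND ERROR MODEL

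**2.1. Assumptions.** As in the analysis in [9], the spaces are finite dimensional. All constants below are independent of $\alpha$ and of the dimensions.

**A1:** The norms of $A$, $B$ and $T$ are bounded by a constant.

**A2:** $\langle A\phi,\phi\rangle\ge c_1\|\phi\|_{H_2}^2$ for all $\phi\in H_2$, with $c_1>0$.

**A3:** The eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of $T^*T$ satisfy $\sigma_i\le b_0e^{-bi}$, with $b_0,b>0$. We put $\sigma_i=0$ for $i>\dim H_2$.

**A4:** The operators $Q_i:H_i\to H_i'$, $i=1,2$, used in the preconditioner are symmetric, uniformly bounded and uniformly coercive.

**2.2. Optimality system and preconditioning.** Let $L$ be the Riesz map of $H_1$, and let $\langle Ku,\phi\rangle=(Tu,T\phi)_{H_3}$. With a Lagrange multiplier $w$, the unknown is $p=(v,u,w)\in\mathcal X=H_1\times H_2\times H_2$. The operator of the optimality system and the preconditioner of [9] are

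$$\mathcal A_\alpha=\begin{bmatrix}\alpha L&0&B'\\0&K&A'\\B&A&0\end{bmatrix},\qquad
\mathcal B_\alpha^{-1}=\begin{bmatrix}\alpha Q_1&0&0\\0&\alpha Q_2+K&0\\0&0&\alpha^{-1}Q_2\end{bmatrix}.$$

We give $\mathcal X$ the inner product $(p,\tilde p)=\langle\mathcal B_\alpha^{-1}p,\tilde p\rangle$ and the associated norm $\|\cdot\|$. Then $\mathcal C=\mathcal B_\alpha\mathcal A_\alpha$ is self-adjoint.

If $p^*$ is the solution and $p_k$ is an iterate, we write $r_k=\mathcal C(p^*-p_k)$. Thus $\|r_k\|$ is the energy norm of the error, which is the measure of convergence used in [9].

**2.3. Inexact MINRES.** An *$\eta$-run* of length $k$ consists of unit vectors $q_1=r_0/\|r_0\|,q_2,\dots,q_{k+1}$ and real numbers $\gamma_j,\beta_j$ such that

$$\|\mathcal Cq_j-\beta_{j-1}q_{j-1}-\gamma_jq_j-\beta_jq_{j+1}\|\le\eta,\qquad|\beta_j(q_j,q_{j+1})|\le\eta\tag{4}$$

for $1\le j\le k$, where $\beta_0q_0=0$. Nothing is assumed about the angles between vectors that are not consecutive.

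Let $J_k$ be the $(k+1)\times k$ tridiagonal matrix with diagonal entries $\gamma_j$ and sub- and superdiagonal entries $\beta_j$. The MINRES iterate [14] is

$$p_k=p_0+\|r_0\|\sum_{j=1}^k(y_k)_jq_j,\qquad y_k=\operatorname*{argmin}_{y\in\mathbb R^k}|e_1-J_ky|,\tag{5}$$

where $|\cdot|$ is the Euclidean norm.

Relations (4) are the standard outcome of rounding error analysis. Suppose that the Lanczos algorithm is applied to an $n\times n$ symmetric matrix $\mathcal C$ with a sufficiently small unit roundoff $\mathbf u$. Then Paige's bounds [12] give (4), after the computed vectors are rescaled to unit length, with $\eta=O(n^{3/2}\|\mathcal C\|\mathbf u)$. The model also covers errors in the application of $\mathcal C$.

We take (5) to be evaluated exactly. Errors made there do not feed back into the recurrence, although they limit the attainable accuracy [17].

**2.4. Notation.** Fix $\theta>1$ and assume throughout that $0<\eta\le\alpha^\theta$. Define

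$$\ell=\ln\frac1\alpha,\qquad d=\ln\frac1\eta,\qquad S(\ell,d)=\int_0^\ell\frac{dt}{\sqrt{b(d-t)}}=\frac2{\sqrt b}\big(\sqrt d-\sqrt{d-\ell}\big),$$

$$\Lambda=\min\{d,\ell^2\}\,e^{S(\ell,d)}.\tag{6}$$

The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\theta$ and on the constants in A1–A4. We always assume that $\alpha$ is smaller than a constant of this kind.

Since $\ell/\sqrt{bd}\le S\le2\ell/\sqrt{bd}$ and $e^S\ge S^2/2$, we have

$$c\ell^2\le\Lambda\le e^{C\sqrt\ell},\qquad\text{and}\qquad\Lambda\asymp\ell^2\ \text{ if }d\ge\ell^2.\tag{7}$$

In particular, every fixed power of $\Lambda$ is negligible compared with every positive power of $1/\alpha$. Both partial derivatives of $S$ are bounded in modulus by $(b(d-\ell))^{-1/2}$. Hence

$$S(\ell',d')=S(\ell,d)+O(1)\quad\text{if }\ell'=\ell+O(\sqrt\ell)\text{ and }d'=d+O(\sqrt\ell).\tag{8}$$

## 3. TWO EXAMPLES

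**3.1. Example 1.** Suppose that the first product $\mathcal Cq_1$ is returned as $\mathcal Cq_1-g$, where $g\perp q_1$ and $\|g\|\le\eta$, and that all later operations are exact. With $g_0=g$, the Lanczos algorithm then reads

$$\gamma_j=(\mathcal Cq_j,q_j),\qquad\beta_jq_{j+1}=\mathcal Cq_j-\gamma_jq_j-g_{j-1},\qquad g_j=\beta_jq_j,\tag{9}$$

where $\beta_j\ge0$ normalizes $q_{j+1}$. By induction $q_{j+1}\perp q_j$, so this is an $\eta$-run. We call it the *run with the single error $g$*.

For an illustration, let $\mathcal C$ be the matrix that interchanges the two coordinates of $\mathbb R^2$, and let $q_1=e_1$. Without an error, the recurrence stops after two steps. With $g=\eta e_2$ it never stops: all $\gamma_j$ vanish, and the $\beta_j$ alternate between $1-\eta$ and $\eta$. The resulting infinite tridiagonal matrix has spectrum $[-1,-1+2\eta]\cup[1-2\eta,1]$. Each eigenvalue has become an interval.

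**3.2. Example 2.** Let $H_1=H_2=H_3=\mathbb R^N$ and

$$A=Q_2=I,\qquad T=\operatorname{diag}(e^{-bi/2}),\qquad B=\operatorname{diag}(e^{-i^2}),\qquad Q_1^{-1}=\operatorname{diag}(\nu_i),\quad\nu_i=2+\frac iN.$$

Assumptions A1–A4 hold uniformly in $N$, and the forward operator $TA^{-1}B$ is injective. The matrix $Q_1$ plays the role of an approximate Riesz map.

In an orthonormal basis of $\mathcal X$, the operator $\mathcal C$ is the direct sum of the blocks

$$\begin{bmatrix}\nu_i&0&e^{-i^2}\sqrt{\nu_i}\\0&1-\vartheta_i&\sqrt{\vartheta_i}\\e^{-i^2}\sqrt{\nu_i}&\sqrt{\vartheta_i}&0\end{bmatrix},\qquad\vartheta_i=\frac{\alpha}{\alpha+e^{-bi}}.$$

Let $i_0=\lceil2\sqrt\ell\,\rceil$, and let $\mathcal Z$ be the invariant subspace formed by the blocks with $i\ge i_0$. For these blocks $e^{-i^2}\sqrt{\nu_i}\le2\alpha^4$. Their eigenvalues therefore lie within $2\alpha^4$ of

$$-\vartheta_i,\qquad1,\qquad\nu_i.\tag{10}$$

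Thus $\mathcal C$ has an almost geometric sequence of small eigenvalues, and many almost equally spaced eigenvalues of order one.

## 4. THEORETICAL CONSIDERATIONS

We first locate the small eigenvalues of $\mathcal C$ and describe the effect of errors on the spectrum seen by the iteration. We then study the recursion that produces $\Lambda$. The main results follow in Section 4.5.

**4.1. Distribution of eigenvalues.** The analysis in [9] counts the small eigenvalues. We also need their signs and a bound for each of them.

**Lemma 4.1.** *Assume A1–A4, and order the eigenvalues of $\mathcal C$ so that $|\lambda_1|\le|\lambda_2|\le\dots$. Then*
$$\frac{c\,\alpha}{\alpha+\sigma_i}\le|\lambda_i|\le C,$$
*and every positive eigenvalue is at least $c$.*

*Proof.* The Cauchy–Schwarz inequality, A1 and A4 give $|\langle\mathcal A_\alpha p,\tilde p\rangle|\le C\|p\|\|\tilde p\|$. Hence $\|\mathcal C\|\le C$.

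Let $p=(v,u,w)$ and $F=\|\mathcal Cp\|$. Testing $\mathcal A_\alpha p$ with $(v,u,-w)$ gives
$$E:=\alpha\|v\|_{H_1}^2+\|Tu\|_{H_3}^2=(\mathcal Cp,(v,u,-w))\le F\|p\|.\tag{11}$$
Testing with $(0,0,\alpha u)$ and using A2 gives $\alpha\|u\|_{H_2}^2\le C(E+F^2)$. Since $F\le C\|p\|$,
$$\|(v,u,0)\|^2\le C(E+F^2)\le CF\|p\|.\tag{12}$$

Suppose that $w$ is orthogonal to the first $i-1$ eigenvectors of $T^*T$, so that $\|Tw\|_{H_3}^2\le\sigma_i\|w\|_{H_2}^2$. Testing with $(0,w,0)$ gives
$$c_1\|w\|_{H_2}^2\le C(F+\sqrt E)\,(\alpha+\sigma_i)^{1/2}\|w\|_{H_2}.$$
Together with (12), this yields $\|p\|\le C\alpha^{-1}(\alpha+\sigma_i)\|\mathcal Cp\|$ on a subspace of codimension at most $i-1$. The min-max principle for $\mathcal C^2$ proves the lower bound for $|\lambda_i|$.

Finally, let $\mathcal Cp=\lambda p$ with $\lambda>0$. By (11),
$$\lambda\big(\|(v,u,0)\|^2-\|(0,0,w)\|^2\big)=E\ge0.$$
Hence (12) gives $\|p\|^2\le2\|(v,u,0)\|^2\le C\lambda\|p\|^2$. $\square$

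**4.2. Arbitrary errors.** The next lemma is a statement of the type proved by Greenbaum [4]. To obtain the correct constant in the exponent of $\Lambda$, we need intervals whose length is linear in $\eta$. We use the lemma as a tool, claim no priority for it, and include a proof in Appendix A.

**Lemma 4.2.** *Consider an $\eta$-run of length $k$, and suppose that $60k^3\eta\le\delta<|\lambda_1|$. For every polynomial $P$ of degree at most $k$ with $P(0)=1$,*
$$\frac{\|r_k\|}{\|r_0\|}\le\sqrt{k+1}\max_{\operatorname{dist}(x,\operatorname{sp}\mathcal C)\le\delta}|P(x)|+\frac{\sqrt k\,\eta}{|\lambda_1|-\delta},$$
*where the maximum is over real $x$.*

**4.3. A single error.** Recurrence (9) has a conserved rational function. The algebra below is that of the discrete Neumann systems and of finite-gap Jacobi operators [7, 15, 19]; for the classical continuous counterpart see [6].

Write $G=(\mathcal C-z)^{-1}$, extend the inner product bilinearly, and put
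$$a=(Gq_1,q_1),\qquad h=1-2(Gg,q_1),\qquad\chi=(Gg,g),\qquad D=h^2-4a\chi.$$
These are rational functions of $z$.

**Theorem 4.1.** *Let $\mathcal C$ be any self-adjoint operator on a finite dimensional real space, let $g\perp q_1$, and suppose that $D\not\equiv1$. Then all $\beta_j$ in (9) are positive, and the infinite Jacobi matrix $J$ with entries $\gamma_j,\beta_j$ is bounded.*

*Let $\mu$ be the spectral measure of $J$ at $e_1$. Its Stieltjes transform $\varphi(z)=\int(x-z)^{-1}d\mu(x)$ satisfies*
$$\chi\varphi^2-h\varphi+a=0\qquad(z\notin\mathbb R).\tag{13}$$
*On every real interval that avoids $\operatorname{sp}\mathcal C$ and on which $D<0$, the measure $\mu$ has the density $\sqrt{-D}/(2\pi|\chi|)$.*

*Proof.* Put
$$a_j=(Gq_j,q_j),\qquad h_j=1-2(Gg_j,q_{j+1}),\qquad\chi_j=(Gg_j,g_j).$$
Fix $j\ge1$ and let $\zeta=\gamma_j-z$. Then $\chi_j=\beta_j^2a_j$, and (9) becomes
$$\beta_jq_{j+1}=(\mathcal C-z)q_j-\zeta q_j-g_{j-1}.$$
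We pair this identity with $Gq_j$, and we also evaluate the form $(G\cdot,\cdot)$ on both of its sides. Since $g_{j-1}\perp q_j$, the results are
$$h_j+h_{j-1}=2\zeta a_j,\qquad\beta_j^2a_{j+1}=\chi_{j-1}-\zeta h_{j-1}+\zeta^2a_j.\tag{14}$$
It follows that
$$h_j^2-4\chi_ja_{j+1}=(2\zeta a_j-h_{j-1})^2-4a_j(\chi_{j-1}-\zeta h_{j-1}+\zeta^2a_j)=h_{j-1}^2-4\chi_{j-1}a_j.$$
Thus $h_j^2-4\chi_ja_{j+1}=D$ for every $j$.

The computation is also valid at a first index with $\beta_j=0$, with $q_{j+1}$ arbitrary, and there it would give $D\equiv1$. So all $\beta_j$ are positive. The coefficient of $z^{-2}$ in $D$ at infinity is $4\big(\beta_j(\mathcal Cq_j,q_{j+1})-\beta_j^2\big)$. It does not depend on $j$, and hence the $\beta_j$ are bounded. Also $|\gamma_j|\le\|\mathcal C\|$.

Near infinity, take the branch $\sqrt D\to1$ and define $\varphi_j=2a_j/(h_{j-1}+\sqrt D)=O(1/z)$. The conservation law gives $\beta_j^2\varphi_{j+1}=(h_j-\sqrt D)/(2a_j)$. By (14),
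$$\varphi_j=\frac1{\gamma_j-z-\beta_j^2\varphi_{j+1}}.$$
This is the continued fraction of $J$, which determines all Laurent coefficients at infinity. Hence $\varphi_1=\varphi$ there. Since $\varphi_1$ solves (13), analytic continuation proves (13) off the real axis.

Near an interval on which $D<0$ we have $\chi\ne0$, and the two roots of (13) are distinct and analytic. In the upper half plane $\varphi$ is the root with positive imaginary part. The Stieltjes inversion formula gives the density. $\square$

**Lemma 4.3.** *Let $g\perp q_1$ and $\|g\|\le\eta$. Let $\lambda$ be a simple eigenvalue of $\mathcal C$, with unit eigenvector $\psi$, at distance at least $\Delta$ from the other eigenvalues. Suppose that, for some $\rho\in(0,1]$,*
$$|(q_1,\psi)|\ge\rho,\qquad|(g,\psi)|\ge\rho\eta,\tag{15}$$
*and that $\eta/(\rho\Delta)$ is less than a small absolute constant. Then $D\not\equiv1$. Moreover, there is an interval $I\subset[\lambda-3\eta,\lambda+3\eta]$ of length $|I|\ge\rho^2\eta$ on which $\mu$ has density at least $\rho^2/(4\pi|I|)$.*

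*Proof.* Let $r=(q_1,\psi)$ and $s=(g,\psi)$. Let $I$ consist of the points $z=\lambda-\tau rs$ with $1\le\tau\le3$. On $I$, the other eigenvalues contribute $O(1/\Delta)$ to $a$, $O(\eta/\Delta)$ to $h$, and $O(\eta^2/\Delta)$ to $\chi$. With $\xi=\eta/(\rho\Delta)$, this gives
$$a=\frac r{\tau s}(1+O(\xi)),\qquad h=1-\frac2\tau+O(\xi),\qquad\chi=\frac s{\tau r}(1+O(\xi)).$$
Consequently $D=1-4/\tau+O(\xi)\le-1/4$ and $|\chi|\le2|s/r|$. By Theorem 4.1, the density is at least $|r|/(8\pi|s|)=r^2/(4\pi|I|)$. $\square$

**4.4. An auxiliary recursion.** Let $\ell'=\ell+O(\sqrt\ell)$, $d'=d+O(\sqrt\ell)$ and $0\le\Phi_0\le C\ell$. Given numbers
$$t_1\ge\dots\ge t_m\ge0,\qquad t_i\le\ell'-bi,$$
define successively
$$\Phi_i=\Phi_0+\sum_{j<i}n_j(t_j-t_i),\qquad n_i=1+\Big\lfloor\frac{\Phi_i}{d'-t_i}\Big\rfloor.\tag{16}$$
One should think of $n_i$ as the number of roots needed on an interval of radius $e^{-d'}$ around $-e^{-t_i}$.

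**Lemma 4.4.**

*a) We have $\sum_in_i(1+t_i)\le C\Lambda$.*

*b) Suppose that $\Phi_0=0$, that $t_i=\ell'-bi$ for all $i$, and that $0\le t_m-\frac12\min\{\sqrt d,\ell\}\le C\sqrt\ell$. Then*
$$\sum_in_it_i\ge c\Lambda,\qquad n_j\le Cn_ie^{b|i-j|/2}\quad(1\le i,j\le m).$$

*Proof.* Put $\omega(t)=\sqrt{b(d'-t)}$. On $[0,\ell']$ this function is decreasing and comparable with $\sqrt d$. By (8),
$$\int_0^{\ell'}\frac{dt}{\omega}=S+O(1),\qquad S=S(\ell,d).$$

a) We use only the inequality $n_i\le1+\Phi_i/(d'-t_i)$. It is preserved when $d$ and $d'$ are decreased by the same amount, so by (7) we may assume that $d\le\ell^2$.

Let $t$ decrease from $t_1$ to $0$, and follow a pair $(\Phi,M)$ that starts at $(\Phi_0,0)$. At $t=t_i$ the number $M$ increases by $n_i$, with ties taken in order. Between these points $\Phi$ increases at the rate $M$. Then $\Phi=\Phi_i$ at $t_i$, and the final pair is $(\Phi_0+\sum n_it_i,\sum n_i)$.

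Consider the vector $X=(\Phi,\omega M)$. Between the jumps,
$$-\frac d{dt}\ln|X|\le\frac{\Phi M}{|X|^2}-\frac{\omega'}\omega\le\frac1{2\omega}-\frac{\omega'}\omega.$$
At $t_i$ the second component of $X$ increases by at most $\omega+(b/\omega)\Phi$. For $s\ge0$, the matrix $\begin{bmatrix}1&0\\s&1\end{bmatrix}$ has norm $s/2+\sqrt{1+s^2/4}\le e^{s/2}$. A jump therefore changes $|X|$ to at most $e^{b/(2\omega)}|X|+\omega$.

Since $\omega(0)/\omega(\ell')\le C$, the final vector satisfies
$$|X|\le C\Big(\Phi_0e^{E_1}+\sqrt d\sum_ie^{E_i}\Big),\qquad E_i=\frac12\int_0^{t_i}\frac{dt}\omega+\frac12\sum_{j=i}^m\frac b{\omega(t_j)}.$$
The function $1/\omega$ is increasing and $0\le t_j\le\ell'-bj$. Hence
$$E_i\le\int_0^{\ell'-b(i-1)}\frac{dt}\omega\le S+C-\frac{c(i-1)}{\sqrt d}.$$
Summation gives $|X|\le C(\ell+d)e^S\le C\Lambda$.

b) Put $M_i=\sum_{j\le i}n_j$ and $t_{m+1}=t_m-b$, and define $\Phi_{m+1}$ by (16). Then $\Phi_{i+1}=\Phi_i+bM_i$ and $n_i\asymp1+\Phi_i/d$. In particular, $n_j\le Cn_i$ for $j\le i$.

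We split the sum $M_i$ according to whether $i-j\ge\sqrt d$, and obtain
$$M_i\le\frac{\Phi_i}{b\sqrt d}+C\sqrt d\,n_i\le\frac C{\sqrt d}(\Phi_i+d).$$
For small $\alpha$ it follows that $\Phi_{i+1}+d\le e^{b/2}(\Phi_i+d)$. This proves the bound for $n_j$.

Observe next that $m\asymp\ell$. If $d>\ell^2$, then $\sum n_it_i\ge mt_m\ge c\ell^2\ge c\Lambda$.

Let $d\le\ell^2$, and put $\omega_i=\omega(t_i)$ and $W_i=\Phi_i+\omega_iM_{i-1}$. Since $n_i\ge b\Phi_i/\omega_i^2$ and $\omega_{i+1}\ge\omega_i$,
$$W_{i+1}\ge\Phi_i+(b+\omega_i)\Big(M_{i-1}+\frac{b\Phi_i}{\omega_i^2}\Big)\ge\Big(1+\frac b{\omega_i}\Big)W_i.$$
Let $i_*=\min\{m,\lceil\sqrt d\,\rceil\}\asymp\sqrt d$. As every $n_i\ge1$, we have $W_{i_*+1}\ge cd$. Both $i_*$ and $t_m$ are $O(\sqrt d)$, so
$$\sum_{i=i_*+1}^m\frac b{\omega_i}\ge S-C,\qquad\sum_{i=1}^m\frac{b^2}{\omega_i^2}\le\frac{C\ell}d\le C.$$
The inequality $\ln(1+x)\ge x-x^2/2$ now gives $W_{m+1}\ge cde^S=c\Lambda$. Finally, $\omega_{m+1}\le Ct_m$ implies that $W_{m+1}\le C\sum n_it_i$. $\square$

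**4.5. Convergence properties.** We can now prove the two main results.

**Theorem 4.2.** *Assume A1–A4 and let $\theta>1$. There are constants $C_1,\alpha_0>0$ with the following property. If*
$$0<\alpha\le\alpha_0,\qquad0<\eta\le\alpha^\theta,\qquad\alpha^{(\theta-1)/2}\le\epsilon\le\tfrac12,$$
*then every $\eta$-run of length $k=\lceil C_1\Lambda\rceil$ satisfies $\|r_k\|\le\epsilon\|r_0\|$. The constants do not depend on the dimensions of the spaces.*

*Proof.* By Lemma 4.1 and A3, there are constants $c_0\in(0,1/2]$ and $C_0$ such that all eigenvalues satisfy $2c_0\le|\lambda|\le C_0-1$, except for
$$\lambda_i=-e^{-t_i},\qquad0\le t_i\le\ell'-bi,\qquad i=1,\dots,m,$$
where $\ell'=\ell+O(1)$.

Put $\delta=\Lambda^4\eta$, $d'=\ln(1/\delta)$ and $\Phi_0=\ln(\Lambda/\epsilon)$. By (7), these choices are admissible in Section 4.4, and $\delta\le\min\{c_0,|\lambda_1|/2\}$. With $n_i$ from (16), let
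$$P(x)=\Big(1-\frac{x^2}{C_0^2}\Big)^{n_0}\prod_{i=1}^m\Big(1-\frac x{\lambda_i}\Big)^{n_i}.$$

Suppose that $|x-\lambda_i|\le\delta$ for some $i\le m$. Then $0\le x/\lambda_j\le e^{t_j-t_i}+1$, and thus $|1-x/\lambda_j|\le\max\{1,e^{t_j-t_i}\}$, for all $j\le m$. Also $|1-x/\lambda_i|\le e^{-(d'-t_i)}$. Consequently
$$\ln|P(x)|\le\Phi_i-\Phi_0-n_i(d'-t_i)\le-\Phi_0.$$

If instead $c_0\le|x|\le C_0$, then
$$\ln|P(x)|\le-n_0c_0^2/C_0^2+\sum_{i=1}^mn_i\big(t_i+\ln(1+C_0)\big).$$
By Lemma 4.4 a), this is at most $-\Phi_0$ for some integer $n_0\le C\Lambda$.

We have found a polynomial of degree at most $C_1\Lambda$ that is bounded by $\epsilon/\Lambda$ within distance $\delta$ of the spectrum. For $k=\lceil C_1\Lambda\rceil$ and small $\alpha$ we have $60k^3\le\Lambda^4$. Lemma 4.2 and (7) give
$$\frac{\|r_k\|}{\|r_0\|}\le\frac{\sqrt{k+1}}\Lambda\,\epsilon+C\sqrt k\,\alpha^{\theta-1}\le\epsilon.\qquad\square$$

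**Theorem 4.3.** *Let $b>0$ and $\theta>1$. There are constants $c_*,\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $0<\eta\le\alpha^\theta$, and consider Example 2 with $N=\lceil\Lambda\rceil$. Then there are an initial guess and a vector $g\perp q_1$ of norm $\eta$ such that the run with the single error $g$ satisfies*
$$\|r_k\|\ge\tfrac34\|r_0\|\qquad\text{for all }k\le c_*\Lambda.$$
*For this initial guess, the conclusion holds with probability $1-O(\Lambda^{-1/2})$ if $g$ is uniformly distributed on the sphere of radius $\eta$ in $\mathcal Z\cap q_1^\perp$.*

*Proof.* We show that the iterates stay too small to reduce the residual along one eigenvector. All vectors of the run will lie in $\mathcal Z$, so we restrict $\mathcal C$ to that space.

*Step 1: the data.* Put
$$i_1=i_0+\lceil7b^{-1}\ln\Lambda\rceil,\qquad\ell'=\ell-bi_1,\qquad t_i=\ell'-bi,\qquad d'=d+4\ln\Lambda+\sqrt\ell.$$
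Let $m$ be the largest index with $t_m\ge2\ln\Lambda+\frac12\min\{\sqrt d,\ell\}$. Define $n_1,\dots,n_m$ by (16) with $\Phi_0=0$. By (7), both parts of Lemma 4.4 apply, and $i_1+m\le\ell/b<N/2$.

We mark the negative eigenvalues of the blocks $i_1+1,\dots,i_1+m$, and the eigenvalues near $\nu_i$ for $N/2<i\le N$. By (10), each marked eigenvalue is simple and lies at distance at least $\alpha$ from all the others. There are at most $2\Lambda$ of them.

Let $\lambda_*$ be the negative eigenvalue of block $i_0$, with unit eigenvector $\psi_*$. Then
$$|\lambda_*|\le2\alpha e^{bi_0}\le\Lambda^{-6}e^{-\ell'}.\tag{17}$$

Let $\bar\psi$ be the normalized sum of the marked unit eigenvectors, and take
$$q_1=\tfrac45\psi_*+\tfrac35\bar\psi,\qquad g=\eta\big(\tfrac45\bar\psi-\tfrac35\psi_*\big).$$
Since $\mathcal C$ is invertible, we can choose $p_0$ so that $r_0=q_1$.

Condition (15) holds with $\rho=\Lambda^{-2}$ for every marked eigenvector. We use nothing else about $g$, apart from $g\in\mathcal Z\cap q_1^\perp$ and $\|g\|=\eta$. The projection of a marked eigenvector onto $q_1^\perp$ has norm at least $4/5$. A random $g$ therefore violates (15) for that eigenvector with probability $O(\sqrt N\Lambda^{-2})$. Summing over the marked eigenvectors gives the stated probability.

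*Step 2: interpolation nodes.* By Lemma 4.3, each marked eigenvalue has an interval $I$ within distance $3\eta$, with $|I|\ge\eta\Lambda^{-4}$, on which $\mu$ has density at least $\Lambda^{-4}/(4\pi|I|)$. Let $I_i$ be the interval of the negative eigenvalue of block $i_1+i$. By (10) and the choice of $m$, all its points have the form
$$-e^{-t_i}\big(1+O(\Lambda^{-2})\big).\tag{18}$$

Let $n_0=\lfloor c_*\Lambda\rfloor$, where $c_*\le1/8$ will be chosen below, and let $1\le k\le n_0$. Since all $\beta_j$ are positive, $y_k=Y(J)e_1$ for a polynomial $Y$ of degree less than $k$. With $P(x)=1-xY(x)$, definition (5) gives
$$|y_k|^2=\int Y^2d\mu,\qquad\int P^2d\mu=|e_1-J_ky_k|^2\le1.\tag{19}$$

Divide $I_i$ into $2n_i$ equal parts and keep every second part. Since $n_i\le C\Lambda$, each part has measure at least $\Lambda^{-6}$. By (19), it contains a point at which $|P|\le\Lambda^3$. We take one such point from each retained part as a node.

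In the same way we take one node from the interval near $\nu_i$ for each of the indices
$$i=N-j\lfloor N/(2n_0)\rfloor,\qquad0\le j<n_0.$$
These $n_0$ nodes lie in $[2,4]$ and are at least $1/(8n_0)$ apart. The total number of nodes is at least $k$ and at most $C\Lambda$.

*Step 3: the interpolation is stable near zero.* We claim that every node $z$ satisfies
$$\Pi(z):=\prod_{z'\ne z}|1-z/z'|\ge c,\tag{20}$$
where the product runs over the other nodes.

We use an elementary fact. If $n$ real points are at least $s/n$ apart, then the product of the distances from the $j$th point, in increasing order, to the others is at least
$$(s/n)^{n-1}(j-1)!\,(n-j)!\ge\big(s/(2e)\big)^{n-1}.\tag{21}$$
This follows from $\binom{n-1}{j-1}\le2^{n-1}$ and $(n-1)!\ge(n/e)^{n-1}$.

Let $z$ be a positive node. By (21), the other positive nodes contribute at least $e^{-6n_0}$ to $\Pi(z)$. The negative nodes contribute at least $\exp(\sum n_it_i)\ge e^{c\Lambda}$, by Lemma 4.4 b). Thus $\Pi(z)\ge1$ if $c_*$ is small enough.

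Now let $z\in I_i$. There are three contributions to $\ln\Pi(z)$:

- The positive nodes contribute a nonnegative amount.
- By (21), the other nodes in $I_i$ contribute at least $-(n_i-1)(d'-\sqrt\ell-t_i+4)$.
- By (18), each node in $I_j$, $j\ne i$, contributes $b\max\{i-j,0\}+\ln(1-e^{-b|i-j|})+O(\Lambda^{-2})$.

By the bound for $n_j$ in Lemma 4.4 b), the terms of the last kind sum to at least $\Phi_i-Cn_i$. By (16), $(n_i-1)(d'-t_i)\le\Phi_i$. Hence, for small $\alpha$,
$$\ln\Pi(z)\ge(n_i-1)(\sqrt\ell-4)-Cn_i\ge-C.$$
This proves (20).

*Step 4: the size of the iterate.* At every node,
$$|Y(z)|=\frac{|1-P(z)|}{|z|}\le C\Lambda^3e^{\ell'}.$$
If $|x|\le\Lambda^{-2}e^{-\ell'}$, then $|x/z'|\le2\Lambda^{-2}$ for all nodes $z'$. The Lagrange basis polynomial of the node $z$ then has modulus
$$\Pi(z)^{-1}\prod_{z'\ne z}|1-x/z'|\le C$$
at $x$. Interpolation of $Y$ gives $|Y(x)|\le C\Lambda^4e^{\ell'}$ for such $x$.

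For all other $x$ we have $|Y(x)|\le\Lambda^2e^{\ell'}(1+|P(x)|)$. From (19) and (5) we conclude that
$$\|p_k-p_0\|\le\sqrt k\,|y_k|\le\Lambda^5e^{\ell'}.$$
Finally, $\|r_0\|=1$ and (17) give
$$\|r_k\|\ge(r_k,\psi_*)=\tfrac45-\lambda_*(p_k-p_0,\psi_*)\ge\tfrac45-\Lambda^{-1}\ge\tfrac34.\qquad\square$$

**Corollary 4.1.** *Fix $\theta>1$, a tolerance $\epsilon\in(0,1/2]$, and constants in A1–A4 that admit Example 2. As $\alpha\to0$ with $0<\eta\le\alpha^\theta$, the largest number of iterations needed, over all problems, initial guesses and $\eta$-runs, is of exact order $\Lambda$. In particular:*

*a) it is $O(\ell^2)$ if and only if $d/\ell^2$ is bounded away from zero;*

*b) it is bounded by a power of $\ell$ if and only if $d(\ln\ell)^2/\ell^2$ is bounded away from zero;*

*c) for $\eta=\alpha^\theta$ it is of order (3).*

*Proof.* The first statement combines Theorems 4.2 and 4.3. For $d\le\ell^2$, put $x=\ell/\sqrt d\ge1$. Then $\Lambda=\ell^2x^{-2}e^S$ with $S\asymp x$. Together with (7), this proves a) and b). Part c) is (6) with $d=\theta\ell$. $\square$

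**A remark.** The effect is asymptotic. For $\alpha=10^{-4}$, the smallest value in the experiments of [9], and $d=36$, which corresponds to double precision, we get $S\approx1.65/\sqrt b$. The factor $e^S$ is then moderate unless $b$ is small.

## APPENDIX A

We prove Lemma 4.2. The contraction $Z$ below is the matrix that Paige [13] uses to measure loss of orthogonality. The isometry $V$ is the standard embedding of a nilpotent contraction into a shift [18].

Let $Q=[q_1,\dots,q_{k+1}]$, write $J=J_k$, and let $E:\mathbb R^k\to\mathbb R^{k+1}$ append a zero. By (4),
$$\mathcal CQE=QJ+F,$$
where every column of $F$ has norm at most $\eta$. Thus $\|F\|\le\sqrt k\,\eta$.

Write $Q^*Q=I+R+R^*$, with $R$ strictly upper triangular. For an upper triangular matrix, a subscript $k$ denotes its leading $k\times k$ block, so that $RE=ER_k$.

Consider the entries of $RJ-JR_k$.

- For $i>j$, the entry $(i,j)$ is zero.
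- For $i=j$, it is $\beta_i(q_i,q_{i+1})-\beta_{i-1}(q_{i-1},q_i)$.
- For $i<j$, it is $(q_i,QJe_j)-(QJe_i,q_j)$, because the two terms coming from the diagonal of $Q^*Q$ cancel when $j=i+1$. By the symmetry of $\mathcal C$, this equals $(Fe_i,q_j)-(q_i,Fe_j)$.

All entries are thus at most $2\eta$ in modulus, and $\|RJ-JR_k\|\le2k\eta$.

Put $U=(I+R)^{-1}$ and $Z=I-U$. Then $Z^{k+1}=0$ and
$$(QU)^*QU=U+U^*-U^*U=I-Z^*Z.$$
Hence $\|Z\|\le1$, $\|QU\|\le1$ and $\|U\|\le2$. By telescoping, the map
$$V:\mathbb R^{k+1}\to\mathcal X^{k+1},\qquad Vx=(QUZ^sx)_{s=0}^k,$$
is an isometry.

From $JU_k-UJ=U(RJ-JR_k)U_k$ we obtain
$$\|Q(JU_k-UJ)\|\le4k\eta,\qquad\|JZ_k^s-Z^sJ\|\le8sk\eta.$$
Therefore, for $0\le s\le k$, the operator
$$\mathcal CQUZ^sE-QUZ^sJ=Q(JU_k-UJ)Z_k^s+QU(JZ_k^s-Z^sJ)+FU_kZ_k^s$$
has norm at most $14k^2\eta$.

Let $\widehat{\mathcal C}$ be the direct sum of $k+1$ copies of $\mathcal C$. Put $V_0=VE$ and $W=VJ-\widehat{\mathcal C}V_0$. We have shown that $\|W\|\le20k^3\eta$. The matrix $V_0^*W=E^*J-V_0^*\widehat{\mathcal C}V_0$ is symmetric. It follows that
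$$\widetilde{\mathcal C}=\widehat{\mathcal C}+WV_0^*+V_0W^*-V_0(V_0^*W)V_0^*$$
is self-adjoint and satisfies
$$\widetilde{\mathcal C}V_0=VJ,\qquad\|\widetilde{\mathcal C}-\widehat{\mathcal C}\|\le60k^3\eta\le\delta.$$

The spectrum of $\widetilde{\mathcal C}$ thus lies within $\delta$ of $\operatorname{sp}\mathcal C$. Since $J$ is tridiagonal, $P(\widetilde{\mathcal C})Ve_1=V(e_1-Jy)$ for some $y\in\mathbb R^k$. Hence
$$|e_1-Jy_k|\le\max_{\operatorname{dist}(x,\operatorname{sp}\mathcal C)\le\delta}|P(x)|.$$
Moreover, $Jy_k$ is an orthogonal projection of $e_1$, so
$$(|\lambda_1|-\delta)|y_k|\le\|\widetilde{\mathcal C}V_0y_k\|=|Jy_k|\le1.$$
The lemma now follows from $r_k/\|r_0\|=Q(e_1-Jy_k)-Fy_k$ and $\|Q\|\le\sqrt{k+1}$. $\square$
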